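\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\SC}{\mathsf{SpectralClustering}}
\newcommand{\Recluster}{\mathsf{Recluster}}
\newcommand{\List}{\mathsf{List}}

\title{Dynamic Spectral Clustering by Contraction Alone:\\ A Short Proof of the Approximation Guarantee}
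\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laenen and Sun (ICML 2024) showed that the clusters of a graph growing by edge and vertex insertions can be tracked with amortised update time $O(1)$ and amortised query time $o(n_T)$, where $n_T$ is the number of vertices at query time $T$. This paper gives a short proof of their theorem, through a simpler algorithm that only contracts clusters and runs spectral clustering. The proof applies one elementary matrix inequality twice. It needs no sparsifier, no matrix Chernoff bound and no higher-order Cheeger inequality. It also improves the conductance of the $\ell$ returned clusters from $O(\ell\log^{-0.9\alpha}n_T)$ to $O(\log^{-\alpha}n_T)$, and the amortised query time to $\tO(n_T^{2/3})$.
\end{abstract}

\section{Introduction}

Graph clustering asks for a partition of a graph's vertices into sets of low conductance, and spectral clustering is a standard way of finding one. When the graph keeps receiving edges and vertices, clusters can appear, grow and merge. One would like to follow these changes without reading the whole graph at every query.

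\citet{LS24} introduced a model for this problem, and proved that constant update time and sublinear query time can be achieved together. We give a simpler proof of their result, with better bounds.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:informal}
Let $G_1=(V_1,E_1)$ have $k=\tO(1)$ clusters,\footnote{The notation $\tO(\cdot)$ hides factors polylogarithmic in the number of vertices.} and let $\{G_t\}$ evolve by edge insertions under the dynamic gap assumption of \citet{LS24}. Suppose that at query time $T$ the graph $G_T$ has $n_T$ vertices and $\ell$ clusters of conductance $O(\ell^{-1}\log^{-\alpha}n_T)$. Then a randomised algorithm achieves the following with high probability:
\begin{itemize}
\item It finds $k$ clusters of low conductance in $G_1$ in $\tO(|E_1|)$ time.
\item It finds the number $\ell$, and a partition of $G_T$ into $\ell$ clusters of conductance $O(\log^{-\alpha}n_T)$, with update time $O(1)$ and amortised query time $\tO(n_T^{2/3})$.
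\end{itemize}
\end{theorem}

Theorem~4.6 of \citet{LS24} gives conductance $O(\ell\log^{-0.9\alpha}n_T)$ and amortised query time $o(n_T)$ in the same setting. Its proof has three parts. A sparsifier is maintained by resampling, and is analysed with the Bernstein and matrix Chernoff inequalities. A contracted graph is compared with the input graph by treating small and large clusters separately and applying the higher-order Cheeger inequality. Finally, a cluster-by-cluster recovery theorem for spectral clustering is adapted from earlier work.

Our proof drops the first part, and derives replacements for the other two from a single inequality (Lemma~\ref{lem:stability}). Beyond standard linear algebra and data structures, it quotes only the guarantees of the power method and of a $k$-means algorithm.

We establish every guarantee of their Theorem~4.6, but for our own algorithm, and we make no claim about their Algorithm~6. The price of dropping the sparsifier is that an individual query can take $\tO(|E_T|)$ time, against $\tO(n_T)$ in their algorithm. Both theorems bound the amortised time.

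\subsection{Overview of the Algorithm}

An update only records the new edge. To cluster $G_t$, we take a clustering of an earlier graph $G_r$, pull out the vertices whose degrees have more than doubled since time $r$, and contract the rest of each cluster to one vertex. The resulting graph has $\tO(t-r+1)$ edges, and we run spectral clustering on it.

We measure a clustering by its \emph{normalised cut}, which sums over the clusters instead of taking the worst one. Because the normalised cut is a trace, a Frobenius-norm calculation shows that both the contraction and spectral clustering lose only a constant factor, whatever the number and sizes of the clusters.

A step that loses a constant factor can be repeated, and this makes the sparsifier unnecessary. For a graph with $m$ edges we keep three levels. The first is recomputed from scratch after $m^{2/3}$ insertions, the second is recomputed from the first after $m^{1/3}$ insertions, and the third is recomputed from the second at each query. Every level costs $\tO(m^{1/3})$ per insertion, and $m^{1/3}\le n^{2/3}$ even for dense graphs.

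\subsection{Related work}

The closest work is that of \citet{LS24}. The model, the contracted graph, the rule of pulling out a vertex when its degree doubles, and the use of the Courant--Fischer theorem on the contracted graph all come from their paper. What we add is the constant-factor bound for contraction (Lemma~\ref{lem:contract}) and its repeated use in place of sparsification.

Our static analysis is assembled from known ideas. Lemma~\ref{lem:stability} is a variant of the structure theorem of \citet{PSZ17}, and its proof uses the same two steps as that of \citet{MS22}. It is also close to the stability bounds for normalised cuts of \citet{Meila19}. Reading the $k$-means cost as a distance between subspaces goes back at least to \citet{BJ03}, and \citet{Sinop16} studies the harder spectral-norm version of this rounding problem.

Rebuilding a hierarchy at geometrically spaced intervals is a classical technique \citep{BS80}. For general graphs, dynamic hierarchies give polylogarithmic approximations to cut problems \citep{GHKMZ26}. A different approach to normalised cuts summarises the graph by a sampled coreset \citep{JSMS25}, and has recently been extended to insertions and deletions \citep{FDCSC26}. We do not use coresets, and do not attempt a quantitative comparison with that approach.

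\section{Preliminaries}

\subsection{Notation}

Every graph $G$ in this paper is connected, and is given by a symmetric weight function $w_G:V\times V\to\mathbb{Z}_{\ge0}$ on a set $V$ of $n$ vertices. Loops are allowed, and all degrees are positive. For $S,S'\subseteq V$ let $w_G(S,S')\triangleq\sum_{u\in S,v\in S'}w_G(u,v)$, and write
\[
\deg_G(u)\triangleq w_G(\{u\},V),\qquad \vol_G(S)\triangleq w_G(S,V),\qquad \partial_G(S)\triangleq w_G(S,V\setminus S).
\]
The conductance of $S$ is $\Phi_G(S)\triangleq\partial_G(S)/\min\{\vol_G(S),\vol_G(V\setminus S)\}$. A \emph{$k$-way partition} $\cP$ divides $V$ into $k$ non-empty parts. With both minima taken over $k$-way partitions, we define the normalised cut, its optimum, and the $k$-way expansion by
\[
\NC_G(\cP)\triangleq\sum_{P\in\cP}\frac{\partial_G(P)}{\vol_G(P)},\qquad
\nu_G(k)\triangleq\min_{\cP}\NC_G(\cP),\qquad
\rho_G(k)\triangleq\min_{\cP}\max_{P\in\cP}\Phi_G(P).
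\]
Thus $\nu_G(1)=0$, and for $k\ge2$ we have
\begin{equation}\label{eq:nc}
\nu_G(k)\le k\cdot\rho_G(k)\qquad\text{and}\qquad \Phi_G(P)\le\NC_G(\cP)\quad\text{for all }P\in\cP .
\end{equation}
For the second inequality, note that $\partial_G(P)\le\sum_{P'\ne P}\partial_G(P')$, and that $\vol_G(V\setminus P)\ge\vol_G(P')$ for each other part $P'$.

Let $A_G$ and $D_G$ be the adjacency and degree matrices. The normalised Laplacian $\cL_G\triangleq I-D_G^{-1/2}A_GD_G^{-1/2}$ has eigenvalues $0=\lambda_1(G)\le\dots\le\lambda_n(G)\le2$, and we set $\lambda_{n+1}(G)=\infty$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The \emph{energy} of a matrix $X$ with $n$ rows is
\[
\En_G(X)\triangleq\tr(X\tp\cL_GX)=\|\cL_G^{1/2}X\|_{\mathrm F}^2 .
\]
The indicator vector $\chi_S$ of a set $S$ satisfies $\En_G(D_G^{1/2}\chi_S)=\partial_G(S)$. For a $k$-way partition $\cP$, let $Z_\cP$ be the matrix with the orthonormal columns $D_G^{1/2}\chi_P/\sqrt{\vol_G(P)}$ for $P\in\cP$. By Ky Fan's minimum principle,
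\begin{equation}\label{eq:kyfan}
\NC_G(\cP)=\En_G(Z_\cP)\ge\lambda_1(G)+\dots+\lambda_k(G).
\end{equation}

For a matrix $Z$ with orthonormal columns, the \emph{residual} of $X$ with respect to $Z$ is
\[
\res(X,Z)\triangleq\|(I-ZZ\tp)X\|_{\mathrm F}^2=\|X\|_{\mathrm F}^2-\|Z\tp X\|_{\mathrm F}^2 .
\]
The last expression shows that
\begin{equation}\label{eq:sym}
\res(X,Z)=\res(Z,X)\qquad\text{if $X$ and $Z$ both have $k$ orthonormal columns.}
\end{equation}
Write row $u$ of $X$ as $\sqrt{\deg_G(u)}\,x_u$, and let $\bar x_P$ be the degree-weighted mean of the points $x_u$ with $u\in P$. For $u\in P$, row $u$ of $Z_\cP Z_\cP\tp X$ equals $\sqrt{\deg_G(u)}\,\bar x_P$. Hence
\begin{equation}\label{eq:cost}
\res(X,Z_\cP)=\sum_{P\in\cP}\sum_{u\in P}\deg_G(u)\,\|x_u-\bar x_P\|^2 ,
\end{equation}
which is the weighted $k$-means cost of $\cP$.

\subsection{Spectral Clustering}

Spectral clustering computes approximate eigenvectors and rounds them with $k$-means. We quote one result for each step, and count arithmetic operations at unit cost.

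\begin{lemma}[Power method; \citealp{BGK15}, Lemma~8 of the arXiv version]\label{lem:power}
Let $M\in\mathbb{R}^{n\times n}$ be positive semidefinite with eigenvalues $\mu_1\ge\dots\ge\mu_n$, where $\mu_k>\mu_{k+1}$, and let the columns of $F$ be its top $k$ orthonormal eigenvectors. Let $R\in\mathbb{R}^{n\times k}$ have independent standard Gaussian entries. If $\eta,\delta\in(0,1)$ and $p\ge\ln(4n/(\eta\delta))/\ln(\mu_k/\mu_{k+1})$ is an integer, then with probability at least $1-\mathrm{e}^{-2n}-2.35\delta$ the orthogonal projection $\Pi$ onto the column space of $M^{2p+1}R$ satisfies $\|\Pi-FF\tp\|\le\eta$.
\end{lemma}

\begin{lemma}[$k$-means; \citealp{LaS19}, Theorem~1]\label{lem:kmeans}
There are an absolute constant $a\ge1$ and an algorithm with the following property. Given $n\ge k$ points in $\mathbb{R}^k$ with positive integer weights, it returns in $n\cdot\poly(k)$ time a $k$-way partition whose $k$-means cost is, with probability at least $1/2$, at most $a$ times the optimum.\footnote{The cited theorem bounds the expected cost, and Markov's inequality gives the form above. Weights are read as multiplicities, which takes no extra time because the algorithm only samples points and evaluates costs. If fewer than $k$ parts are non-empty we split some, which cannot increase the cost.}
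\end{lemma}

Algorithm~\ref{alg:sc} combines the two steps. It uses a constant $\lambda\in(0,1]$, the assumed lower bound on $\lambda_{k+1}(G)$, and a large constant $c$ that controls the failure probability. Both are fixed throughout the paper.

\begin{algorithm}[ht]
\caption{$\SC(G,k)$}\label{alg:sc}
\begin{algorithmic}[1]
\STATE If $k>n$, return nothing. If $k\in\{1,n\}$, return the only $k$-way partition.
\STATE $N\leftarrow\vol_G(V)$, \quad $p\leftarrow\lceil\ln(40N^3)/\ln(1+\lambda/4)\rceil$
\FOR{$\lceil4c\ln N\rceil$ independent rounds}
\STATE Draw a standard Gaussian matrix $R\in\mathbb{R}^{n\times k}$
\STATE $Y\leftarrow$ $k$ orthonormal columns whose span contains the columns of $(I-\cL_G/2)^{2p+1}R$
\STATE Run $k$-means on the points $Y(u,\cdot)/\sqrt{\deg_G(u)}$ with weights $\deg_G(u)$
\ENDFOR
\STATE \textbf{Return} the partition of least normalised cut among those found
\end{algorithmic}
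\end{algorithm}

\subsection{Model for Dynamic Graph Clustering}\label{sec:model}

We work in the model of \citet{LS24}. The graphs $G_t=(V_t,E_t)$ are simple, unweighted and connected, with $n_t$ vertices and $m_t$ edges, and $n_1$ is sufficiently large. The graph $G_{t+1}$ arises from $G_t$ by inserting one edge, at most one endpoint of which is new. We shorten the subscript $G_t$ to $t$, as in $\deg_t$, $\vol_t$ and $\nu_t$.

Call $t$ a \emph{gap time} if, for some number $k$ of clusters,
\[
\lambda_{k+1}(G_t)=\Omega(1)\qquad\text{and}\qquad\rho_t(k)=O(k^{-8}\log^{-2\gamma}n_t),
\]
where $\gamma>0$ is a constant. The \emph{dynamic gap assumption} says that $1$ is a gap time, and that gap times recur within $O(\log^\gamma n_t)$ steps.

We follow the conventions of \citet[Theorems~1.1 and~3.3, and the proof of Theorem~4.6]{LS24}:
\begin{itemize}
\item The number of clusters at gap times and query times is $\tO(1)$. The algorithm knows such a bound, the bound on the distance between gap times, and the constant $\lambda$ hidden in $\Omega(1)$.
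\item There are $\poly(n_1)$ insertions, so $\log n_t=\Theta(\log n_1)$. Remark~\ref{rem:horizon} removes this restriction.
\item A query returns its clusters implicitly, as a structure in which the cluster of any vertex can be looked up. A repeated query on the same graph receives the stored answer.
\item Query time is amortised over the insertions: it is $f(T)$ if the queries at times $2,\dots,T$ take $O(T\cdot f(T))$ time in total.
\end{itemize}

\section{Spectral Clustering and Normalised Cuts}\label{sec:static}

If $\lambda_{k+1}(G)$ is large, then any $k$ orthonormal vectors of low energy nearly span all vectors of low energy. The next lemma makes this precise. The matrix $X$ in it may have any number of columns, and this is what later allows the number of clusters to change.

\begin{lemma}\label{lem:stability}
Suppose that $\lambda_{k+1}(G)\ge\lambda$, that $Z$ has $k$ orthonormal columns, and that $\|X\|\le1$. Then
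\[
\res(X,Z)\le\frac2\lambda\,\big(\En_G(X)+\En_G(Z)\big).
\]
\end{lemma}

As a first consequence, spectral clustering approximates the normalised cut within a constant factor. Both lemmas are proved in Appendix~\ref{app:static}.

\begin{lemma}\label{lem:static}
If $G$ has $s$ non-zero weights and total volume $N$, then $\SC(G,k)$ takes $s\cdot\poly(k,\log N)$ time. If moreover $\lambda_{k+1}(G)\ge\lambda$ and $\nu_G(k)\le\lambda/2$, then with probability at least $1-N^{-c}$ its output $\cP$ satisfies $\NC_G(\cP)\le(28a/\lambda)\cdot\nu_G(k)$.
\end{lemma}

\section{Dynamic Spectral Clustering Algorithm}\label{sec:dynamic}

Section~\ref{sec:construct} explains how a clustering of an earlier graph is turned into a clustering of a later one. Section~\ref{sec:properties} shows that this loses a constant factor, and Section~\ref{sec:main} repeats the step to prove the main theorem. The two lemmas of this section are proved in Appendix~\ref{app:dynamic}.

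\subsection{Construction of Contracted Graphs}\label{sec:construct}

For a partition $\cQ$ of a graph $G$, let $G/\cQ$ be the graph with vertex set $\cQ$ and weights $w_G(Q,Q')$, including the loops $Q=Q'$. We identify a partition of $G/\cQ$ with the partition of $G$ that it induces; the two have the same volumes, cut values and normalised cut. Since $\cL_{G/\cQ}=Z_\cQ\tp\cL_GZ_\cQ$, the Courant--Fischer theorem gives
\begin{equation}\label{eq:interlace}
\lambda_{\ell+1}(G/\cQ)\ge\lambda_{\ell+1}(G)\qquad\text{for all }\ell\le|\cQ|.
\end{equation}

We keep the edge list and all adjacency lists in order of arrival, with time stamps, so every past graph $G_t$ is given by their prefixes. A partition $\cP$ of $G_r$ is stored as a \emph{sketch}. This consists of the time $r$, the table of weights of $G_r/\cP$, and a structure for looking up the part containing a vertex. The table determines $\NC_r(\cP)$.

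When $\cP$ is computed from scratch, the look-up structure is an array and we say that the sketch has \emph{depth} $1$. Algorithm~\ref{alg:recluster} turns a sketch of depth $d$ into one of depth $d+1$.

\begin{algorithm}[ht]
\caption{$\Recluster(\cP,t,\ell)$}\label{alg:recluster}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sketch of a partition $\cP$ of $G_r$, time $t\ge r$, number of clusters $\ell$
\STATE $U\leftarrow\{u\in V_t:\deg_t(u)>2\deg_r(u)\}$, where $\deg_r(u)=0$ for $u\notin V_r$
\STATE $\cQ\leftarrow$ the singletons of $U$, together with the non-empty sets $P\setminus U$ for $P\in\cP$
\STATE $\tG\leftarrow G_t/\cQ$
\STATE \textbf{Return} the sketch of $\SC(\tG,\ell)$ as a partition of $G_t$, if there is one
\end{algorithmic}
\end{algorithm}

The new look-up structure holds a dictionary with the labels of the vertices in $U$, the label of each set $P\setminus U$, and a pointer to the sketch of $\cP$. A look-up in a sketch of depth $d$ therefore takes $O(d)$ time.\footnote{A dictionary on $s$ keys with constant access time can be built deterministically in $O(s\log s)$ time \citep{HMP01}.}

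\begin{lemma}\label{lem:time}
If $|\cP|$, $\ell$ and the depth of the sketch of $\cP$ are $\tO(1)$, then $\Recluster(\cP,t,\ell)$ takes $\tO(t-r+1)$ time.
\end{lemma}

\subsection{Properties of the Contracted Graph}\label{sec:properties}

The next lemma is the main step of the proof. It assumes no relation between $k$ and $\ell$, and no bound on the number $t-r$ of inserted edges.

\begin{lemma}\label{lem:contract}
Let $r\le t$, and let $\cP$ be a $k$-way partition of $G_r$, where $\lambda_{k+1}(G_r)\ge\lambda$. Suppose that $\NC_r(\cP)\le\xi$ and $\nu_t(\ell)\le\xi$ for some $\xi\le\lambda/32$. Then the graph $\tG$ of Algorithm~\ref{alg:recluster} has an $\ell$-way partition of normalised cut at most $34\,\xi/\lambda$.
\end{lemma}

The reason is that a cluster of $G_t$ has no more boundary edges in $G_r$ than in $G_t$. By Lemma~\ref{lem:stability}, its trace on $V_r$ is therefore close to a union of parts of $\cP$, when measured with the degrees of $G_r$. Outside $U$ these are within a factor of two of the degrees of $G_t$.

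\begin{corollary}\label{cor:step}
Let $C\triangleq1000a/\lambda^2$. In the setting of Lemma~\ref{lem:contract}, suppose also that $\lambda_{\ell+1}(G_t)\ge\lambda$ and $C\xi<\lambda$. Then, with probability at least $1-n_t^{-c}$, $\Recluster(\cP,t,\ell)$ returns an $\ell$-way partition of $G_t$ of normalised cut at most $C\xi$.
\end{corollary}

\begin{proof}
We have $\lambda_{\ell+1}(\tG)\ge\lambda$ by \eqref{eq:interlace}, and $\nu_{\tG}(\ell)\le34\xi/\lambda\le\lambda/2$ by Lemma~\ref{lem:contract}. The total volume of $\tG$ is $2m_t\ge n_t$. Lemma~\ref{lem:static} now gives the claim, as $28\cdot34\le1000$.
\end{proof}

\subsection{Main Algorithm}\label{sec:main}

The algorithm has three positive integer parameters: a number $h$ of levels, a bound $K$ on the number of clusters, and a window length $W$. The \emph{window} of a time $T$ is the set of times $t\ge1$ with $T-W<t\le T$. Level $i\in\{1,\dots,h\}$ stores the time $r_i$ at which it was last rebuilt, and a list $\List_i$ of at most $WK$ sketches.

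The algorithm is told neither the gap times nor the numbers of clusters. It tries all $WK$ possibilities in the current window, and keeps the best partition found for each.

\emph{Preprocessing Stage.} Store $G_1$, set every $r_i$ to $-\infty$, and run a query at time $1$.

\emph{Update Stage.} Append the new edge to the edge list and to the adjacency lists of its endpoints.

\emph{Query Stage.} Run Algorithm~\ref{alg:query}. The level $j$ in its first line exists, because $r_h$ is the previous query time and so $T-r_h\ge1$. Its last line is well defined, because the one-part partition always qualifies.

\begin{algorithm}[ht]
\caption{$\mathsf{Query}(T)$}\label{alg:query}
\begin{algorithmic}[1]
\STATE $j\leftarrow$ the least level with $T-r_j\ge m_T^{1-j/h}$
\FOR{every $t$ in the window of $T$ and every $k\in\{1,\dots,K\}$}
\IF{$j=1$}
\STATE Run $\SC(G_t,k)$
\ELSE
\STATE Run $\Recluster(\cP,t,k)$ for every $\cP\in\List_{j-1}$ whose time is at most $t$
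\ENDIF
\STATE Keep the sketch of a result with least normalised cut, if there is any result
\ENDFOR
\STATE For all $i\ge j$, set $r_i\leftarrow T$ and $\List_i\leftarrow$ the kept sketches
\STATE \textbf{Return} the kept partition of $G_T$ with the most parts among those with $\NC_T<\lambda$
\end{algorithmic}
\end{algorithm}

For $\varepsilon>0$, call a pair $(t,k)$ \emph{$\varepsilon$-good} if $k\le K$, $\lambda_{k+1}(G_t)\ge\lambda$ and $\nu_t(k)\le\varepsilon$. The value $\varepsilon$ is used only in the analysis.

\begin{theorem}\label{thm:general}
Let $h,K,W=\tO(1)$ and $C^h\varepsilon<\lambda$. Suppose that for every query time $T$, including $T=1$, there is an $\varepsilon$-good pair $(t,k)$ with $t$ in the window of $T$. Then the following statements hold:
\begin{itemize}
\item With high probability, whenever $T$ is a query time and $(T,\ell)$ is $\varepsilon$-good, Algorithm~\ref{alg:query} returns an $\ell$-way partition of $G_T$ of normalised cut at most $C^h\varepsilon$.
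\item Preprocessing takes $\tO(m_1)$ time, each update $O(1)$ time, and each look-up $O(h)$ time. The amortised query time is $\tO(m_T^{1/h})$.
\end{itemize}
\end{theorem}

\begin{proof}
There are $\poly(n_1)$ calls to $\SC$, and each uses fresh randomness. For large $c$, a union bound therefore lets us assume that the conclusions of Lemma~\ref{lem:static} and Corollary~\ref{cor:step} hold in every call that meets their hypotheses. We show by induction over the queries that every level $i$ satisfies this invariant:
\begin{quote}
For each $\varepsilon$-good pair $(t,k)$ with $t$ in the window of $r_i$, $\List_i$ contains a $k$-way partition of $G_t$ of normalised cut at most $C^i\varepsilon$.
\end{quote}
Consider a query at time $T$ that selects level $j$. The levels below $j$ are unchanged and those above $j$ copy level $j$, so it suffices to check level $j$. Let $(t,k)$ be $\varepsilon$-good, with $t$ in the window of $T$. If $j=1$, then Lemma~\ref{lem:static} gives the required partition.

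If $j>1$, then there is an $\varepsilon$-good pair $(r,k')$ with $r\le t$ and $r$ in the window of $r_{j-1}$. Indeed, if $t\le r_{j-1}$ we take $(t,k)$ itself, and otherwise we take the pair that the hypothesis provides for the query time $r_{j-1}$. By the invariant, $\List_{j-1}$ contains a $k'$-way partition $\cP$ of $G_r$ with $\NC_r(\cP)\le C^{j-1}\varepsilon$. By Corollary~\ref{cor:step} with $\xi=C^{j-1}\varepsilon$, the output of $\Recluster(\cP,t,k)$ has normalised cut at most $C^j\varepsilon$. The kept partition is no worse, which proves the invariant.

Now let $(T,\ell)$ be $\varepsilon$-good. By the invariant, the query keeps an $\ell$-way partition of $G_T$ of normalised cut at most $C^h\varepsilon<\lambda$. By \eqref{eq:kyfan}, every partition with more parts has normalised cut at least $\lambda_{\ell+1}(G_T)\ge\lambda$. Hence the $\ell$-way partition is the one returned.

We turn to the running time. An update clearly takes $O(1)$ time. The sketches in $\List_i$ have depth at most $i$, which gives the look-up time. A query that selects $j=1$, such as the one in the preprocessing stage, takes $\tO(m_T)$ time by Lemma~\ref{lem:static}. A query that selects $j>1$ makes at most $(WK)^2=\tO(1)$ calls to $\Recluster$. By the minimality of $j$, each of them has $t-r<T-r_{j-1}+W<m_T^{1-(j-1)/h}+W$, and Lemma~\ref{lem:time} bounds its cost. So every query after the preprocessing stage takes time
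\[
\tO\big(m_T^{1-(j-1)/h}\big)\le(T-r_j)\cdot\tO\big(m_T^{1/h}\big).
\]
We charge this to the $T-r_j$ insertions since time $r_j$. The query then resets $r_j$ to $T$, so every insertion is charged at most once per level. This gives the amortised bound.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G_1$ have $k=\tO(1)$ clusters, let $\{G_t\}$ satisfy the dynamic gap assumption, and let $0<\alpha\le2\gamma$. Suppose that at query time $T$ we have $\lambda_{\ell+1}(G_T)=\Omega(1)$ and $\rho_{G_T}(\ell)=O(\ell^{-1}\log^{-\alpha}n_T)$. Then, with high probability, Algorithm~\ref{alg:query} with $h=3$ returns a partition $P_1,\dots,P_\ell$ of $G_T$ with
\[
\Phi_{G_T}(P_i)=O(\log^{-\alpha}n_T)\qquad\text{for all }1\le i\le\ell .
\]
The preprocessing stage takes $\tO(|E_1|)$ time, and with high probability returns $k$ clusters of $G_1$ of conductance $O(k\cdot\rho_{G_1}(k))$. Updates and look-ups take $O(1)$ time, and the amortised query time is $\tO(n_T^{2/3})=o(n_T)$.
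\end{theorem}

\begin{proof}
Let $K=\tO(1)$ bound the numbers of clusters, and choose $W=O(\log^\gamma n_1)$ so that every window contains a gap time. By \eqref{eq:nc}, we have $\nu_T(\ell)=O(\log^{-\alpha}n_1)$, and a gap time $t$ with $k'$ clusters has $\nu_t(k')=O(\log^{-2\gamma}n_1)$. All these pairs are therefore $\varepsilon$-good for one value $\varepsilon=O(\log^{-\alpha}n_1)$, and $C^3\varepsilon<\lambda$ as $n_1$ is large.

Theorem~\ref{thm:general} and \eqref{eq:nc} now give $\Phi_{G_T}(P_i)\le C^3\varepsilon=O(\log^{-\alpha}n_T)$. The running times follow from the same theorem, since $m_T\le n_T^2$. The theorem also shows that the query at time $1$ returns its $k$-way partition, whose conductance is bounded by Lemma~\ref{lem:static} and \eqref{eq:nc}.
\end{proof}

\citet{LS24} assume $\gamma>0.9\alpha$, which implies $\alpha\le2\gamma$. Hence Theorem~\ref{thm:main} gives all the guarantees of their Theorem~4.6. It places no condition on the times at which earlier queries are made.

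\begin{remark}\label{rem:horizon}
The bound of $\poly(n_1)$ insertions serves only to keep $K$, $W$ and $\varepsilon$ fixed and to take one union bound over all queries. Without it, we reset $K$ and $W$ from the current $n_T$ at each query with $j=1$, choosing the constants so that they stay valid while the number of edges changes by a factor of two. Such a query discards all earlier sketches, and every other query has $T-r_1<m_T^{2/3}$. The answer at time $T$ thus depends on only $\poly(n_T)$ calls, all at times $t$ with $m_t=(1-o(1))\,m_T$ and hence $\log n_t=\Theta(\log n_T)$. The proof above then applies to each query with $\varepsilon=O(\log^{-\alpha}n_T)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:general} has two further consequences. If $G_1$ and all queried graphs satisfy the condition imposed on $G_T$ in Theorem~\ref{thm:main}, then we can take $W=1$, and no assumption on the graphs between queries is needed. Also, any constant $h$ gives amortised query time $\tO(n_T^{2/h})$, with the same conductance up to a constant factor.
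\end{remark}

\appendix

\section{Omitted Details from Section~\ref{sec:static}}\label{app:static}

In this section the columns of $F$ are orthonormal eigenvectors of $\cL_G$ for $\lambda_1(G),\dots,\lambda_k(G)$. We use the inequalities $\|A+B\|_{\mathrm F}^2\le2\|A\|_{\mathrm F}^2+2\|B\|_{\mathrm F}^2$ and $\|AB\|_{\mathrm F}\le\min\{\|A\|\,\|B\|_{\mathrm F},\ \|A\|_{\mathrm F}\|B\|\}$.

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Since $I-FF\tp\preceq\cL_G/\lambda$, every matrix $B$ with $n$ rows satisfies $\res(B,F)\le\En_G(B)/\lambda$. Write $X=(I-FF\tp)X+F(F\tp X)$, and multiply on the left by $I-ZZ\tp$. Using $\|F\tp X\|\le1$ and then \eqref{eq:sym}, we obtain
\begin{align*}
\res(X,Z)&\le2\,\res(X,F)+2\,\res(F,Z)\\
&=2\,\res(X,F)+2\,\res(Z,F)\le\frac2\lambda\big(\En_G(X)+\En_G(Z)\big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Each of the $O(\log N)$ rounds performs $O(k\log N)$ sparse matrix-vector products, one QR decomposition and one run of $k$-means. As $n\le s$, this gives the running time.

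For the approximation guarantee we may assume $1<k<n$. Let $\nu\triangleq\nu_G(k)$. Since $G$ is connected and has integer weights, we have $\nu\ge1/N$ and $n\le N$. It suffices to show that one round succeeds with probability at least $1/4$, because $(3/4)^{4c\ln N}\le N^{-c}$.

By \eqref{eq:kyfan}, we have $\lambda_k(G)\le\En_G(F)\le\nu\le\lambda/2$. So the positive semidefinite matrix $I-\cL_G/2$ has $\mu_k/\mu_{k+1}\ge(1-\lambda/4)/(1-\lambda/2)\ge1+\lambda/4$. Apply Lemma~\ref{lem:power} with $\eta=N^{-2}$ and $\delta=1/10$. With probability at least $1/2$ we get $\|YY\tp-FF\tp\|\le N^{-2}$, and then $\tr(\cL_G)\le n\le N$ gives
\[
\En_G(Y)\le\En_G(F)+N^{-2}\tr(\cL_G)\le\nu+1/N\le2\nu .
\]

Let $\mathcal S$ be a $k$-way partition with $\NC_G(\mathcal S)=\nu$. By \eqref{eq:cost} and Lemma~\ref{lem:stability}, its $k$-means cost is $\res(Y,Z_{\mathcal S})\le6\nu/\lambda$. By Lemma~\ref{lem:kmeans} and \eqref{eq:sym}, with conditional probability at least $1/2$ the partition $\cP$ found in this round satisfies
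\[
\res(Z_\cP,Y)=\res(Y,Z_\cP)\le6a\nu/\lambda .
\]
Finally, write $Z_\cP=Y(Y\tp Z_\cP)+(I-YY\tp)Z_\cP$, and multiply on the left by $\cL_G^{1/2}$. Since $\|Y\tp Z_\cP\|\le1$ and $\|\cL_G\|\le2$,
\[
\NC_G(\cP)=\En_G(Z_\cP)\le2\,\En_G(Y)+4\,\res(Z_\cP,Y)\le4\nu+\frac{24a\nu}{\lambda}\le\frac{28a\nu}{\lambda}.\qedhere
\]
\end{proof}

\section{Omitted Details from Section~\ref{sec:dynamic}}\label{app:dynamic}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $\Delta\triangleq t-r$. One pass over the $\Delta$ new edges finds all non-zero values of $b(u)\triangleq\deg_t(u)-\deg_r(u)$, and these sum to $2\Delta$. A vertex $u$ lies in $U$ exactly when $\deg_t(u)<2b(u)$. Reading at most $2b(u)$ entries of its adjacency list decides this, and if $u\in U$ it also lists all edges of $u$ in $G_t$. In this way we find $U$ and the set $E^*$ of those edges of $G_t$ that are new or have an endpoint in $U$, and $|E^*|\le5\Delta$.

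Every other edge of $G_t$ belongs to $G_r$ and avoids $U$, so it contributes equally to $w_t(P\setminus U,P'\setminus U)$ and to the stored entry $w_r(P,P')$. We therefore obtain $\tG$ from a copy of the stored table by subtracting the contributions of $E^*\cap E_r$, and then adding each edge of $E^*$ between the parts of $\cQ$ that contain its endpoints. The empty sets $P\setminus U$ are those whose rows are now zero, and we discard them.

This takes $O(\Delta)$ look-ups and $\tO(\Delta+1)$ time. The graph $\tG$ has $O(|\cP|^2+\Delta)$ non-zero weights and total volume $2m_t$, so clustering it takes $\tO(\Delta+1)$ time by Lemma~\ref{lem:static}. The new table is obtained by summing weights of $\tG$, and the new dictionary has $|U|\le2\Delta$ keys.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\cP=\{P_1,\dots,P_k\}$, let $S_1,\dots,S_\ell$ be a partition of $G_t$ attaining $\nu_t(\ell)$, and set
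\[
v_i\triangleq\vol_t(S_i),\qquad q_{ij}\triangleq\frac{\vol_r(S_i\cap P_j)}{\vol_r(P_j)} .
\]
Let $X$ be the $n_r\times\ell$ matrix with columns $D_r^{1/2}\chi_{S_i\cap V_r}/\sqrt{v_i}$. These have disjoint supports and norm at most $1$, so $\|X\|\le1$. As $G_r$ is a subgraph of $G_t$,
\[
\En_r(X)=\sum_i\frac{\partial_r(S_i\cap V_r)}{v_i}\le\sum_i\frac{\partial_t(S_i)}{v_i}\le\xi .
\]
On $P_j$, weighted by the degrees of $G_r$, the indicator of $S_i$ has variance $q_{ij}(1-q_{ij})$. Hence \eqref{eq:cost} and Lemma~\ref{lem:stability}, both applied in $G_r$, give
\begin{equation}\label{eq:variance}
\sum_{i,j}\frac{q_{ij}(1-q_{ij})\,\vol_r(P_j)}{v_i}=\res(X,Z_\cP)\le\frac{4\xi}{\lambda}.
\end{equation}

We now round at random. Every vertex of $U$ stays in its cluster. For each $j$, the whole set $P_j\setminus U$ joins a single cluster, which is cluster $i$ with probability $q_{ij}$; note that $\sum_iq_{ij}=1$. Since $V_t\setminus V_r\subseteq U$, the resulting sets $S_1',\dots,S_\ell'$ are disjoint, cover $V_t$, and are unions of parts of $\cQ$.

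Let $e_i\triangleq\vol_t(S_i\triangle S_i')$ be the volume of the symmetric difference. This set avoids $U$, so $e_i\le2\,\vol_r(S_i\triangle S_i')$. If $P_j\setminus U$ joins cluster $i$, then the part of $S_i\triangle S_i'$ inside $P_j$ is contained in $P_j\setminus S_i$, and otherwise it is contained in $P_j\cap S_i$. The expected volume of that part in $G_r$ is thus at most $2q_{ij}(1-q_{ij})\,\vol_r(P_j)$. By \eqref{eq:variance},
\[
\mathbb{E}\Big[\sum_i\frac{e_i}{v_i}\Big]\le\frac{16\xi}{\lambda}\le\frac12 .
\]
Fix an outcome with $\sum_ie_i/v_i\le16\xi/\lambda$. Then $\vol_t(S_i')\ge v_i-e_i\ge v_i/2$, so no $S_i'$ is empty, and these sets form an $\ell$-way partition of $\tG$. Since $\partial_t(S_i')\le\partial_t(S_i)+e_i$, its normalised cut is at most
\[
2\sum_i\frac{\partial_t(S_i)+e_i}{v_i}\le2\xi+\frac{32\xi}{\lambda}\le\frac{34\xi}{\lambda}.\qedhere
\]
\end{proof}

\end{document}
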